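# Capacity from Moments: A Short Proof of the Two Capacity Regimes of Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian attention state with random unit keys and values can reconstruct $\Theta(d_k)$ values and, when $d_v=d_k$, identify $\Omega(d_k^2/\log d_k)$ of them. Qiao (2025) derives this separation from two applications of Bernstein's inequality, a Hanson–Wright inequality for dependent coordinates, and lower-tail estimates. We derive it from one moment bound, proved by expanding a power and comparing each term with its Gaussian counterpart. Four choices of the exponent give the mean error, the converse, the reconstruction guarantee, and the identification guarantee. The only probabilistic tools are the chi-square moments and Markov's inequality, and all constants are explicit. One clause of the original statement needs a correction: its reconstruction condition omits a cross term that its own proof produces. We prove the condition as printed for every failure probability $\epsilon\ge e^{-\max(n,d_v)}$, prove the corrected condition for every $\epsilon$, and show by example that a correction is necessary.

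## 1 Introduction

The state of a linear-attention head is a sum of key–value outer products, that is, a correlation-matrix memory (Kohonen, 1972; Schlag et al., 2021). Reading it at a stored key returns the stored value plus crosstalk from the other items. Reconstruction requires the crosstalk vector to be short. Identification requires only that it be small in the directions separating the correct value from its competitors. Theorem 2 of Qiao (2025) turns this distinction into two capacity laws, and it is the theorem we reprove. (Theorem 1 of that paper, which identifies the delta rule with Rescorla–Wagner learning, is a one-line substitution.)

The original proof treats the length of the crosstalk and its projections as separate concentration problems. Because the crosstalk is rotation invariant, they are the same problem: the moments of its length are explicit multiples of the moments of one projection. That projection is a sum of products of independent scalars, and its moments can be bounded term by term. No quadratic form has to be analyzed.

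**Contributions.**

1. *One bound for both retrieval criteria* (Section 2): an elementary estimate of all even moments of the crosstalk.
2. *A short proof of the capacity theorem* (Section 3, Table 1): each clause comes from that estimate at one exponent. The proof also gives the leading constant of the reconstruction capacity when $d_v\gg\log d_k$.
3. *The range of the printed reconstruction condition* (Section 4): it holds with a universal constant unless $\epsilon$ is exponentially small in both $n$ and $d_v$, and it can fail otherwise.

The whole proof of the theorem is in Appendices A.1 and A.2.

## 2 The Moment Bound

**The memory.** Vectors are rows. The keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb R^{d_k}$ and values $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^{d_v}$ are mutually independent uniform unit vectors. The state is $\mathbf S=\sum_j\mathbf k_j^\top\mathbf v_j$, and the read at key $m$ is

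$$
\mathbf r_m=\mathbf k_m\mathbf S=\mathbf v_m+\sum_{j\ne m}\langle\mathbf k_m,\mathbf k_j\rangle\mathbf v_j .
$$

Item $m$ is *reconstructed* if $\|\mathbf r_m-\mathbf v_m\|^2\le\delta$. It is *identified* if $\langle\mathbf r_m,\mathbf v_m-\mathbf v_i\rangle>0$ for all $i\ne m$. For either criterion, $n^*$ is the largest $n$ at which all items succeed with probability at least $1-\epsilon$. A single item is retrieved exactly, so we assume $n\ge2$.

**Chi-square moments.** For an integer $p\ge1$ and $x\ge0$, put

$$
[x]_p=x(x+2)\cdots(x+2p-2)\le(x+p-1)^p, \tag{1}
$$

where the inequality is AM–GM. A standard Gaussian vector $\mathbf g\in\mathbb R^d$ has $\mathbb E\|\mathbf g\|^{2p}=[d]_p$.

**Lemma 1 (Crosstalk moments).** *Fix unit vectors $\mathbf q\in\mathbb R^{d_k}$ and $\mathbf u\in\mathbb R^{d_v}$, and let $\mathbf N=\sum_{j=1}^s\langle\mathbf q,\mathbf k_j\rangle\mathbf v_j$ with $s\ge0$. For every integer $p\ge1$,*

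$$
\frac{\mathbb E\|\mathbf N\|^{2p}}{[d_v]_p}
=\frac{\mathbb E\langle\mathbf N,\mathbf u\rangle^{2p}}{[1]_p}
\le\frac{[s]_p}{(d_kd_v)^p}, \tag{2}
$$

*with equality when $p=1$.*

The two denominators on the left explain the two regimes. The squared length of the crosstalk has size $s/d_k$, while a squared projection has size $s/(d_kd_v)$.

## 3 Two Regimes: One Bound, Four Exponents

Throughout, $\delta>0$, $0<\epsilon<1$, and

$$
\ell=\log(4n^2/\epsilon),\qquad F(x)=1+2\sqrt x+4x .
$$

**Theorem 1 (Two capacity regimes).**

1. *(Fidelity.) For each $m$, $\mathbb E\|\mathbf r_m-\mathbf v_m\|^2=(n-1)/d_k$. With probability at least $1-\epsilon$, every item is reconstructed if*

$$
\frac{n-1}{d_k}\,F\!\left(\frac{\ell}{n-1}\right)F\!\left(\frac{\ell}{d_v}\right)\le\delta . \tag{3}
$$

   *If $\delta,\epsilon$ and $c>0$ are fixed and $d_k\to\infty$ with $d_v\ge c\log d_k$, then*

$$
\frac1{F(3/c)}-o(1)\le\frac{n^*}{\delta d_k}\le1+o(1). \tag{4}
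$$

   *Thus $n^*=\Theta(\delta d_k)$, and $n^*\sim\delta d_k$ if $d_v/\log d_k\to\infty$.*

2. *(Identification.) With probability at least $1-\epsilon$, every item is identified if*

$$
96\,\ell\left(\frac1{d_k}+\frac1{d_v}+\frac n{d_kd_v}\right)\le1 . \tag{5}
$$

   *For $d_k=d_v=d\ge2$, this holds whenever $d\le n\le d^2/(1200\log(d/\epsilon))$. In this regime, therefore, $n^*=\Omega(d^2/\log(d/\epsilon))$.*

**Table 1.** Tools used for each clause. Here $D=\min(n-1,d_v)$.

| Clause | Qiao (2025) | Exponent in Lemma 1 |
|---|---|---|
| Mean error | Direct expansion | $p=1$ |
| Fidelity converse | Lower-tail bounds, invoked without details | $p=2$ |
| Fidelity guarantee | Sub-Gaussianity of the sphere, Bernstein for the keys, then dependent-coordinate Hanson–Wright for the values | $p=\lceil2\ell+\sqrt{D\ell}\,\rceil$ |
| Identification | Sub-exponential products, Bernstein, and sub-Gaussian tails | $p=\lceil\ell\rceil$ |

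## 4 The Additive Condition: What Holds, What Fails

In place of (3), Qiao's theorem has the condition

$$
\frac{n-1}{d_k}\left[1+C\left(\sqrt{\frac\ell n}+\frac\ell n+\sqrt{\frac\ell{d_v}}+\frac\ell{d_v}\right)\right]\le\delta \tag{6}
$$

with $C$ universal. The key estimate and the value estimate in its proof multiply to a bound of the form (3). Expanding that product gives a term $\ell^2/(nd_v)$, which (6) omits. The omission is harmless when $\kappa=\ell/\max(n,d_v)$ is bounded.

**Corollary 1 (Additive form).** *Each of the following implies (3), and hence reconstruction of all items with probability at least $1-\epsilon$:*

*(i) condition (6) with $C=8+32(\sqrt\kappa+\kappa)$;*

*(ii) condition (6) with $C=160$, when $\epsilon\ge e^{-\max(n,d_v)}$;*

*(iii) condition (6) with $C=128$ and $\ell^2/(nd_v)$ added inside the round brackets.*

Since $\kappa\le2+\log(1/\epsilon)$, part (i) also shows that for each fixed $\epsilon$, one constant serves for all $n,d_k,d_v$. No constant serves for all $\epsilon$ as well.

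**Proposition 1 (The cross term cannot be dropped).** *For every $C>0$ and $\delta\in(0,1)$, there are $n,d_k,d_v,\epsilon$ satisfying (6) such that*

$$
\Pr\big(\|\mathbf r_n-\mathbf v_n\|^2\ge1\big)>\epsilon .
$$

In the example, the other keys all lean toward the query while their values all lean in one direction, and the two effects multiply. It also shows that the linear growth of $C$ with $\kappa$ in part (i) is optimal (Appendix A.4). Neither capacity law is affected.

## 5 Related Work

**Capacity of outer-product memories.** The theorem and the reduction of identification to pairwise margins are taken from Qiao (2025). The factored form of the margin that we use appears in Lemma 10 of Guo et al. (2026), who study chosen rather than random representations. Nichani et al. (2024) prove identification for spherical embeddings when $d^2\gtrsim n\operatorname{polylog}n$. For Gaussian embeddings, Barnfield et al. (2026) show that the Hebbian memory succeeds when $\liminf d^2/(n\log n)>8$, and that the threshold over all linear memories is $2$. These last results concern identification in equal dimensions and do not address fidelity.

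**Gaussian moment comparison.** The technique behind Lemma 1 is classical. Comparing even moments term by term with Gaussian moments is the standard proof of the inequality of Khintchine (1923), and Achlioptas (2003) uses it for random projections. König and Kwapień (2001) and Baernstein and Culverhouse (2002) prove a Gaussian comparison for weighted sums of spherical vectors at all real exponents at least $2$, from which (2) can also be deduced. Passing between a length and one coordinate by rotation invariance is standard in that literature. We need only the elementary even-exponent case and prove it directly. Our contribution is to observe that this case yields the entire capacity theorem.

**Quadratic-form inequalities.** Qiao's fidelity proof uses the Hanson–Wright inequality of Adamczak (2015), which requires a concentration property of the joint law of the values. The inequality of Hsu et al. (2012) could replace it for the upper tail. That route would still need separate arguments for the keys and for the converse.

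## 6 Discussion: What the Shorter Proof Retains

The moment bound is accurate enough to give leading constants. For fidelity, (4) yields $n^*\sim\delta d_k$ when $d_v\gg\log d_k$. For identification, the constant $96$ comes from convenient thresholds. Tuning them gives success whenever $\liminf d^2/(n\log n)>8$, the spherical analogue of the Hebbian bound of Barnfield et al. (Appendix A.5).

## 7 Limitations

The argument uses independence and rotation invariance, so it does not cover learned keys, positive feature maps, or delta-rule writes. As in the original theorem, the identification clause is a sufficient condition only. We have not optimized the nonasymptotic constants.

## 8 Conclusion

Fidelity concerns the length of the crosstalk, and identification concerns its projections. Rotation invariance makes their moments proportional, so one expansion and Markov's inequality give both capacity laws.

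## Appendix A: Proofs and Derivations

### A.1 Lemma 1 (Crosstalk Moments)

Suppose the law of $\mathbf Y\in\mathbb R^d$ is invariant under orthogonal maps. For any unit vector $\mathbf u$,

$$
\mathbb E\langle\mathbf Y,\mathbf u\rangle^{2p}=\frac{[1]_p}{[d]_p}\,\mathbb E\|\mathbf Y\|^{2p}. \tag{7}
$$

Indeed, $\mathbf Y$ is distributed as its length times an independent uniform direction, so the factor is the same for every such $\mathbf Y$, and a standard Gaussian gives its value. Taking $\mathbf Y=\mathbf N$ proves the identity in (2).

By (7), a coordinate $\theta$ of a uniform unit vector in $\mathbb R^d$ satisfies

$$
\mathbb E\theta^{2p}=[1]_p/[d]_p\le[1]_p/d^p . \tag{8}
$$

So its even moments are at most those of $\mathcal N(0,1/d)$, and its odd moments vanish by symmetry.

Now $\langle\mathbf N,\mathbf u\rangle=\sum_j\langle\mathbf q,\mathbf k_j\rangle\langle\mathbf v_j,\mathbf u\rangle$ involves $2s$ independent such coordinates. Its $2p$-th power expands into monomials with nonnegative coefficients. Replacing the coordinates by these Gaussians can only increase the expectation of each monomial. Hence, for independent standard Gaussian vectors $\mathbf g,\mathbf h\in\mathbb R^s$,

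$$
\mathbb E\langle\mathbf N,\mathbf u\rangle^{2p}
\le\frac{\mathbb E\langle\mathbf g,\mathbf h\rangle^{2p}}{(d_kd_v)^p}
=\frac{[1]_p[s]_p}{(d_kd_v)^p}.
$$

The last step holds because, given $\mathbf g$, the inner product is $\mathcal N(0,\|\mathbf g\|^2)$. When $p=1$, only moments of order at most two occur, and the replacement changes nothing. $\square$

### A.2 Theorem 1 (Two Capacity Regimes)

**(1) Fidelity.** Let $s=n-1$ and $X=\|\mathbf r_m-\mathbf v_m\|^2$. Conditioning on $\mathbf k_m$, Lemma 1 gives

$$
\mathbb EX^p\le\frac{[s]_p[d_v]_p}{(d_kd_v)^p}. \tag{9}
$$

*Mean.* Equality at $p=1$ gives $\mu:=\mathbb EX=s/d_k$.

*Guarantee.* Put $D=\min(s,d_v)$ and $t=2\ell+\sqrt{D\ell}$, so that $t^2=2\ell t+t\sqrt{D\ell}\ge\ell(D+2t)$. Take $p=\lceil t\rceil$. Then $[x]_p\le(x+t)^p$ by (1), and Markov's inequality gives

$$
\Pr\left(X>\frac{(s+2t)(d_v+2t)}{d_kd_v}\right)
\le\left(\frac{s+t}{s+2t}\cdot\frac{d_v+t}{d_v+2t}\right)^p
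\le\left(1-\frac t{D+2t}\right)^t
\le e^{-\ell}.
$$

For $x\ge D$ we have $x+2t\le xF(\ell/x)$, so the threshold is at most the left side of (3). A union bound over $m$ bounds the failure probability by $ne^{-\ell}\le\epsilon$.

For the lower bound in (4), fix $0<\alpha<1/F(3/c)$ and take $s=\lfloor\alpha\delta d_k\rfloor$. Then $\ell/s\to0$, and eventually $\ell\le3\log d_k\le3d_v/c$. So (3) holds for large $d_k$.

*Converse.* Suppose $\mu>\delta$. Chebyshev's inequality and (9) at $p=2$ give

$$
\Pr(X\le\delta)\le\frac{\mathbb EX^2-\mu^2}{(\mu-\delta)^2}
\le\frac{(1+2/s)(1+2/d_v)-1}{(1-\delta/\mu)^2}.
$$

For fixed $\eta>0$, this tends to zero uniformly over $s\ge(1+\eta)\delta d_k$ as $d_k,d_v\to\infty$. This proves the upper bound in (4). If $d_v/\log d_k\to\infty$, then (4) holds for every $c$, and $F(3/c)\to1$ as $c\to\infty$.

**(2) Identification.** Write $\sigma^2=1/d_k+1/d_v+n/(d_kd_v)$ and take $p=\lceil\ell\rceil\le2\ell$. By (5), $p\le\min(d_k,d_v)$. In particular, the values are almost surely distinct. Fix $m\ne i$ and set

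$$
a=\langle\mathbf k_m,\mathbf k_i\rangle,\qquad
b=\langle\mathbf v_m,\mathbf v_i\rangle,\qquad
w=\Big\langle\sum_{j\ne m,i}\langle\mathbf k_m,\mathbf k_j\rangle\mathbf v_j,\ \frac{\mathbf v_m-\mathbf v_i}{\|\mathbf v_m-\mathbf v_i\|}\Big\rangle .
$$

The margin is

$$
\langle\mathbf r_m,\mathbf v_m-\mathbf v_i\rangle=(1-a)(1-b)+\|\mathbf v_m-\mathbf v_i\|\,w . \tag{10}
$$

If $|a|,|b|,|w|\le\frac14$, it is at least $\frac9{16}-\frac12>0$.

Apply (8) to $a$ and $b$, and apply Lemma 1 to $w$ conditionally on $\mathbf k_m,\mathbf v_m,\mathbf v_i$. With (1), this gives

$$
\mathbb Ea^{2p}\le\Big(\frac p{d_k}\Big)^p,\qquad
\mathbb Eb^{2p}\le\Big(\frac p{d_v}\Big)^p,\qquad
\mathbb Ew^{2p}\le\Big(\frac{p(n+p)}{d_kd_v}\Big)^p .
$$

Since $p\le d_k$, all three are at most $(p\sigma^2)^p$. By Markov's inequality and (5), each of $|a|,|b|,|w|$ exceeds $\frac14$ with probability at most

$$
(16p\sigma^2)^p\le3^{-p}\le e^{-\ell}.
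$$

Summing over ordered pairs bounds the failure probability by $3n^2e^{-\ell}<\epsilon$.

Finally, let $d_k=d_v=d\ge2$ and $d\le n\le d^2/(1200\log(d/\epsilon))$. Then $\sigma^2\le3n/d^2$. Also $2n\le d^2$, so $\ell\le4\log(d/\epsilon)$. Hence $96\ell\sigma^2\le1152/1200<1$. $\square$

### A.3 Corollary 1 (Additive Form)

Put $x=\ell/n$, $y=\ell/d_v$, and $h(z)=\sqrt z+z$, so that $\kappa=\min(x,y)$. Since $\ell/(n-1)\le2x$,

$$
F\!\left(\frac\ell{n-1}\right)F(y)\le\big(1+8h(x)\big)\big(1+4h(y)\big)
\le1+8\big(h(x)+h(y)\big)+32h(x)h(y).
$$

Part (i) follows from $h(x)h(y)\le h(\kappa)(h(x)+h(y))$.

For (ii), the bound $2n\le e^n$ gives $\ell\le2n+\log(1/\epsilon)$. Hence $\kappa\le3$, and $8+32h(3)<160$.

For (iii), if $\kappa\le1$, the constant in (i) is at most $72$. Otherwise $x,y>1$ and $32h(x)h(y)\le128xy$. $\square$

### A.4 Proposition 1 (The Cross Term Cannot Be Dropped)

**A lower bound for one coordinate.** Let $T\ge3$ be an integer and $d\ge8T^2$. A coordinate $\theta$ of a uniform unit vector in $\mathbb R^d$ has density $c_d(1-z^2)^{(d-3)/2}$ on $[-1,1]$, where

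$$
c_d^{-1}\le\int_{\mathbb R}e^{-(d-3)z^2/2}\,dz=\sqrt{\frac{2\pi}{d-3}}\le\frac3{\sqrt d}.
$$

On $[T/\sqrt d,\,2T/\sqrt d]$ we have $z^2\le\frac12$, so $(1-z^2)^{(d-3)/2}\ge e^{-dz^2}\ge e^{-4T^2}$. Integrating over this interval gives

$$
\Pr\big(\theta\ge T/\sqrt d\big)\ge e^{-4T^2}. \tag{11}
$$

**The example.** Choose an integer $s\ge8T^2$ and set

$$
n=s+1,\qquad d_v=s,\qquad d_k=sT^4,\qquad\epsilon=e^{-9sT^2}.
$$

Fix a unit vector $\mathbf u\in\mathbb R^{d_v}$ and condition on $\mathbf k_n$. By (11) and independence, with probability at least $e^{-8sT^2}>\epsilon$, every $j\le s$ satisfies $\langle\mathbf k_n,\mathbf k_j\rangle\ge T/\sqrt{d_k}$ and $\langle\mathbf v_j,\mathbf u\rangle\ge T/\sqrt{d_v}$. On that event,

$$
\|\mathbf r_n-\mathbf v_n\|\ge\langle\mathbf r_n-\mathbf v_n,\mathbf u\rangle\ge\frac{sT^2}{\sqrt{d_kd_v}}=1 .
$$

On the other hand, $\ell\le2n+9sT^2\le10sT^2$, so each of the four terms in (6) is at most $10T^2$. The left side of (6) is therefore at most $(1+40CT^2)/T^4$, which is below $\delta$ for large $T$. $\square$

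These examples have $\kappa\le10T^2$. Taking $\delta=\frac12$ shows that any constant valid throughout that range must exceed $T^2/100$. So the linear growth in Corollary 1(i) cannot be improved.

### A.5 The Leading Constant for Identification

**Remark 1.** *If $d_k=d_v=d$, $n\to\infty$, and $\liminf d^2/(n\log n)>8$, then all items are identified with probability tending to one.*

Since $\|\mathbf v_m-\mathbf v_i\|^2=2(1-b)$, the margin (10) is positive whenever $|a|,|b|\le\eta<1$ and $w^2<(1-\eta)^3/2$. Take $p=\lceil2\log n\rceil$. Stirling's formula gives $[1]_p^{1/p}\sim2p/e$, so Lemma 1 and Markov's inequality yield

$$
\Pr\left(w^2\ge\frac{(1-\eta)^3}2\right)\le\left(\frac{(8+o(1))\,n\log n}{e(1-\eta)^3d^2}\right)^p .
$$

For a sufficiently small fixed $\eta>0$, the base is eventually below a constant smaller than $1/e$, so the bound is $o(n^{-2})$. Each of $|a|,|b|$ exceeds $\eta$ with probability at most $(p/(\eta^2d))^p=o(n^{-2})$, because $p/d\to0$. A union bound over pairs finishes the proof. $\square$
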